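\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vis}{\mathrm{v}}
\newcommand{\hid}{\mathrm{h}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\mse}{\mathrm{mse}}

\begin{document}
\title{\bf Multiple reweighting methods for community detection beyond the Kesten--Stigum threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regularizing a graph Laplacian several times reweights each edge by a growing neighborhood. We determine the limit of such local reweighting in the bounded-degree stochastic block model with fixed, known parameters and any mixing matrix with positive entries. The task is to separate communities whose neighborhoods have the same distribution. The best path weights of depth $R$ have a density threshold $t_R$, and $t_0$ is the Kesten--Stigum threshold. The $t_R$ are nonincreasing with limit $t_c$. In a family of models with unequal expected degrees, every step is strict. Below $t_c$, isolated eigenvectors of bounded local matrices, including all multiple regularized Laplacians, are asymptotically orthogonal to the contrasts between these communities. Above $t_c$, a reweighted power iteration finds a correlated partition in time $n^{1+\epsilon}$, with probability at least $1-\epsilon$. Repeating it gives a second result. At all but countably many densities, an unsupervised algorithm estimates the connection probabilities as accurately, up to $\epsilon$, as belief propagation given a vanishing fraction of the labels. It also returns a bounded list of labelings, one of which comes within $\epsilon$ of the classification accuracy of that benchmark.
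\end{abstract}

\noindent{\it Keywords:} Spectral clustering; multiple regularization; sparse stochastic block model; belief propagation

\section{Introduction}
In many large networks a typical node has only a few neighbors. The stochastic block model (SBM) with bounded expected degrees is the standard model for community detection in this regime. A positive fraction of errors is unavoidable there. One therefore asks which communities can be told apart efficiently, and how accurately.

Spectral clustering on sparse networks is usually run on a regularized Laplacian \cite{QR}. Qing and Wang \cite{QW} apply the regularization twice, and then any number of times. They leave open whether the second round always helps and whether a best normalization exists. After $R$ rounds, the weight of an edge depends on the network up to distance $R$ from it. This suggests a broader form of their questions. If the weights may be chosen freely, does looking further help, and what is the limit?

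Decelle et al.\ \cite{DKMZ} predicted that belief propagation (BP) describes what efficient algorithms can do. When all communities have the same expected degree, BP has an uninformative fixed point, which loses stability at the Kesten--Stigum (KS) threshold. Weak recovery above this threshold was proved in \cite{Mas,MNS18,BLM,AS}. It is also achieved by the Bethe Hessian \cite{SKZ,SZ,DM}, a close relative of the once regularized Laplacian \cite{DCT}. With unequal degrees, the non-backtracking matrix finds the directions whose squared eigenvalue exceeds the Perron eigenvalue \cite{SM}. But BP then has no uninformative fixed point \cite{ZMN}, and this criterion ignores what neighborhoods already reveal. Algorithms with the accuracy of BP are known for two symmetric communities \cite{MNS16,YP}, and for more communities under conditions on the signal strength \cite{CS,GP}. To our knowledge, neither the threshold nor the accuracy has been attained for general block models.

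In this paper we prove three results. They assume fixed, known parameters and a mixing matrix with positive entries. They need no symmetry, equal degrees, full rank or large signal.
\begin{enumerate}
\item For communities with identically distributed neighborhoods, local methods have a sharp threshold $t_c$, given by a product of random $K\times K$ matrices. Above it, a reweighted power iteration (RPI) succeeds without any labels. Below it, isolated eigenvectors of bounded local matrices fail (Theorem \ref{threshold}).
\item A multiple-round version (MRPI) attains the accuracy of BP with a vanishing fraction of revealed labels, at all but countably many densities (Theorem \ref{accuracy}). For the labels, the output is a list of bounded size. For the connection probabilities, it is a single estimate.
\item The thresholds $t_R$ of the best depth-$R$ path weights converge to $t_c$. Already with three communities one can have $t_0>t_1>t_2>\cdots$, where $t_0$ is the KS threshold (Theorem \ref{depth}).
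\end{enumerate}

The proofs rest on a dichotomy. If a certain susceptibility is finite, a few revealed labels are useless. If it is infinite, some weights of bounded radius have an arbitrarily large signal-to-noise ratio, and a small reserve of edges lets us chain these weights across the network. Several ingredients are borrowed. The dichotomy is modeled on sharpness proofs in percolation \cite{DT}. Its first half adapts robust reconstruction \cite{JM} and the pinning argument of \cite{Mon}. Edge splitting is used in \cite{AS}, and color coding \cite{AYZ} was brought to block models in \cite{HS}. The benchmark of vanishing side information is studied in \cite{KMS}, and learning directions in successive rounds appears for multi-index models in \cite{Tro}.

Section \ref{setup} describes the model and Section \ref{method} gives the algorithms. Section \ref{theory} states the results, Section \ref{example} works through an example, and Section \ref{discussion} lists what remains open. All proofs are in the appendix.

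\section{Problem setup}\label{setup}
We write $x'$ for the transpose, $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $e_a$ for a coordinate vector.

Fix a probability vector $\pi$ on $[K]$ and a symmetric $K\times K$ matrix $P$, both with positive entries, and a density $t>0$. The labels $\sigma_1,\dots,\sigma_n$ are independent with law $\pi$. Given the labels, each pair $\{u,v\}$ is an edge independently with probability $tP_{\sigma_u\sigma_v}/n$. Since $P$ may be singular, this includes degree-corrected models with finitely many degree values. Let $Z$ be the $n\times K$ membership matrix, and set
\[
\Omega=ZPZ'/n,\qquad \Pi=\mathrm{diag}(\pi),\qquad Q=P\Pi,\qquad \kappa=P_{\max}/P_{\min}.
\]

\paragraph{The tree.} The network converges locally to a tree with root $o$. The root label has law $\pi$, and a node with label $a$ has $\mathrm{Poisson}(tQ_{ab})$ children with label $b$. A \emph{local function} of a node depends only on the isomorphism type of a ball of fixed radius around it. We use the standard law of large numbers \cite[Chapter 3]{vdH}: the average over nodes of a bounded local function converges in probability to its mean on the tree. The function may also depend on the labels and on conditionally independent marks.

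Reveal each label of the tree independently with probability $\delta$. Let $p_\delta$ be the posterior of $\sigma_o$ given the tree and the revealed labels. This is what BP computes, and no local function of these data does better. Our benchmarks are
\begin{gather*}
\acc(t)=\lim_{\delta\downarrow0}\E\max_a p_\delta(a),\qquad
q_f(t)=\lim_{\delta\downarrow0}\E(f'p_\delta)^2\quad(f\in\mathbb R^K),\\
\mse(t)=\lim_{\delta\downarrow0}\E\big(P_{\sigma_o\tilde\sigma_o}-p_\delta'P\tilde p_\delta\big)^2,
\end{gather*}
where tildes denote an independent copy. Labels can be forgotten and edges deleted at random. Hence the limits exist and are monotone in $t$.

\paragraph{Hidden directions.} For a partition $\cP$ of $[K]$, let $\cV$ be the space of \emph{class functions}, which are constant on each class. Let $\cH$ be its orthogonal complement in $L^2(\pi)$. We call $\cP$ \emph{equitable} if $Q\cV\subset\cV$. Then $Q\cH\subset\cH$ too, because $Q$ is self-adjoint on $L^2(\pi)$.

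Let $\cP_0$ be the coarsest equitable partition. By Lemma \ref{visible}, two communities share a class of $\cP_0$ exactly when their unlabeled trees have the same law. We call the elements of its space $\cH$ \emph{hidden}. With equal expected degrees, $\cP_0$ has one class and every contrast between communities is hidden.

For $\gamma\in[0,1)$, a \emph{$(\cP,\gamma)$-mark} of a node is the class of its label with probability $\gamma$, and a uniformly random class otherwise. Marks are independent given the labels.

\paragraph{Local matrices.} A \emph{bounded local matrix} is a rule that assigns to each graph a symmetric matrix $L$ with $\|L\|\le1$, as follows. For some fixed $R$, the entry $L(u,v)$ vanishes for $v\notin B_R(u)$. Otherwise it depends only on the ball $B_R(u)$ with $v$ distinguished. The multiple regularized Laplacians of \cite{QW},
\[
L_{\tau_j}=D_{\tau_j}^{-1/2}L_{\tau_{j-1}}D_{\tau_j}^{-1/2},\qquad
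D_{\tau_j}=\mathrm{diag}(L_{\tau_{j-1}}\one)+\tau_jI,
\]
are examples. Here $L_{\tau_0}$ is the adjacency matrix and the $\tau_j>0$ are fixed.

A local function or kernel $M(u,\cdot)$ of radius $R$ is \emph{tame} if it vanishes unless $B_{2R}(u)$ is a tree with at most a fixed number of nodes. A tame kernel need not be symmetric and may use marks, but not labels. Its absolute row and column sums are bounded, and one mark affects boundedly many entries.

\section{Methodology and algorithms}\label{method}
\subsection{Multiple reweighting}
Fix an equitable $\cP$ and $\gamma\in[0,1)$. Let $\omega$ be the unlabeled tree with $(\cP,\gamma)$-marks, and let $p$ be the posterior of $\sigma_o$ given $\omega$. For independent copies $p_1,p_2,\dots$ of $p$, put
\[
D_i=\mathrm{diag}(p_i),\qquad N=N_\ell=PD_1PD_2\cdots PD_{\ell-1}P,\qquad z=\pi'N\pi .
\]
Let $N^\vis$ be obtained by replacing each block $C\times C'$ of $N$, for $C,C'\in\cP$, by its $\pi\otimes\pi$-average. Let $N^\hid=N-N^\vis$. For $\ell=1$ this defines $P=P^\vis+P^\hid$. The \emph{susceptibility} is
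\begin{equation}\label{chi}
\chi(t,\cP,\gamma)=\sum_{\ell\ge1}\chi_\ell,\qquad
\chi_\ell=t^\ell\,\E\frac{\|N_\ell^\hid\|_F^2}{\pi'N_\ell\pi}.
\end{equation}

Now take $\cP=\cP_0$ and $\gamma=0$. Let $p^{(R)}$ be the posterior given the first $R$ generations. Then $p^{(0)}=\pi$, and
\begin{equation}\label{bp}
p^{(R+1)}(a)\ \propto\ \pi_ae^{-t(P\pi)_a}\prod_{\text{children }i}\big(Pp_i^{(R)}\big)(a).
\end{equation}
Set $p^{(\infty)}=p$, and define $\chi_\ell^{(R)}$ by using $p^{(R)}$ in \eqref{chi}. Put
\[
\Lambda_R(t)=\limsup_{\ell\to\infty}\big(\chi^{(R)}_\ell\big)^{1/\ell},\qquad
t_R=\inf\{t:\Lambda_R(t)>1\},\qquad t_c=t_\infty .
\]
Let $\lambda_1$ be the Perron eigenvalue of $Q$, and let $\mu$ be the spectral radius of $Q$ on the hidden space. Then $\Lambda_0(t)=t\mu^2/\lambda_1$, so $t_0=\lambda_1/\mu^2$ is the KS threshold. If $\mu=0$, all the thresholds are infinite.

Lemma \ref{path} explains these definitions. Up to constants, $\chi^{(R)}_\ell$ is the best signal-to-noise ratio of any weight on paths of length $\ell$ that sees the trees hanging from the path down to depth $R$. The product of the entries of $L_{\tau_R}$ along the path is one such weight.

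\subsection{The RPI algorithm}
Choose $s<t$ and an integer $J$. Orient each edge at random. Put it in a main graph $G_0$ with probability $s/t$, and otherwise in one of $J$ \emph{reserve graphs}, chosen uniformly. Set $\eta=(t-s)/(2J)$.

For a tame kernel $M^\circ$, define its mean matrix on the tree of density $s$ by
\[
T=\E\sum_uM^\circ(o,u)\,e_{\sigma_o}e_{\sigma_u}' .
\]
Let $\phi_C$ be a tame function whose mean given $\sigma_o=a$ is close to $\one_C(a)$. We evaluate $M^\circ$ and the $\phi_C$ on $G_0$ and remove the class directions:
\begin{equation}\label{center}
M=M^\circ-\frac1n\sum_{C,C'\in\cP}\frac{\one_C'T\one_{C'}}{\pi(C)\pi(C')}\,\phi_C\phi_{C'}' .
\end{equation}
Algorithm \ref{rpi} alternates this matrix with reserve edges. It uses $O(2^mmn)$ arithmetic operations on a graph with $O(n)$ edges.

\begin{algorithm}[ht]
\caption{\textbf{Reweighted Power Iteration (RPI)}}\label{rpi}
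\begin{algorithmic}[1]
\Require a matrix $M$, one reserve graph, and $m=4\lceil\alpha\log n\rceil$.
\Ensure $x\in\mathbb R^n$.
\State Color the reserve edges independently and uniformly with $m$ colors. Let $H_c$ be $m/\eta$ times the directed adjacency matrix of color $c$.
\State Let $(M_0,M_1,\dots,M_m)=(M,I,M',I,M,I,M',I,\dots,M)$.
\State Draw $g\sim N(0,I_n)$ and set $x_\emptyset=M_mg$.
\State For nonempty $A\subset[m]$, in order of size, compute $x_A=M_{m-|A|}\sum_{c\in A}H_cx_{A\setminus\{c\}}$.
\State Return $x=\sqrt n\,x_{[m]}/\|x_{[m]}\|$, or $0$ if $x_{[m]}=0$.
\end{algorithmic}
\end{algorithm}

\subsection{The MRPI algorithm}
Once a new direction is found, it can be used in the weights, and this may expose further directions. Say that $x\in[0,1]^n$ \emph{$c$-separates} $S\subset[K]$ if $y=PZ'x/n$ satisfies $\min_Sy-\max_{S^c}y\ge c$. Algorithm \ref{mrpi} collects such vectors. Each of its guesses ranges over a set whose size does not depend on $n$, and every branch is run.

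\begin{algorithm}[ht]
\caption{\textbf{Multiple Reweighted Power Iteration (MRPI)}}\label{mrpi}
\begin{algorithmic}[1]
\Require the network, split with $J=2K^3+1$.
\Ensure a list of arrays $(\hat p_v)_{v\le n}$, at most one for each branch.
\State Start with no stored vectors. Repeat steps 2--6 at most $K$ times, each time with unused reserve graphs.
\State Guess the sets separated by the stored vectors. Let $\cP$ be the partition they generate. Produce approximate $(\cP,\gamma)$-marks by Lemma \ref{marks}.
\State If $\cP$ is equitable and $\chi(s,\cP,\gamma)<\infty$, output the posteriors $\hat p_v$ computed from marked balls of a large fixed radius in $G_0$, and stop.
\State If $\cP$ is equitable and $\chi(s,\cP,\gamma)=\infty$, obtain $x$ from RPI.
\State If $\cP$ is not equitable, choose a class $C$ with $Q\one_C\notin\cV$, and set $x_v=\one\{v\text{ has mark }C\}-(1-\gamma)/|\cP|$.
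\State Guess a sign and store $\min(x_\pm,B)/B$, where $B$ is a large constant.
\end{algorithmic}
\end{algorithm}

Both algorithms use finitely many constants that depend on $(\pi,P,t)$ and on the tolerance $\epsilon$. We prove that suitable constants exist, without giving their values.

\section{Theoretical Results}\label{theory}
\subsection{Population analysis}
In this subsection $\cP$ is equitable. For a node $u$ at depth $|u|=\ell\ge1$, delete the edges of the path from $o$ to $u$. This leaves marked rooted trees $\omega_0,\dots,\omega_\ell$. Suppose each is observed completely, or each down to depth $R$. Let $p_i$ be the posterior of its root, computed from that piece alone with prior $\pi$.

\begin{lem}[Explicit form along a path]\label{path}\leavevmode
\begin{enumerate}
\item[(a)] For every nonnegative function $F$ of two labels and the observed pieces,
\[
\E\sum_{|u|=\ell}F(\sigma_o,\sigma_u,\omega_0,\dots,\omega_\ell)
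=t^\ell\,\E\sum_{a,b}p_0(a)N(a,b)p_\ell(b)F(a,b,\omega_0,\dots,\omega_\ell).
\]
On the right, the pieces are independent copies of $\omega$.
\item[(b)] The supremum of
\[
\Big(\E\sum_{|u|=\ell}M(o,u)f(\sigma_o)g(\sigma_u)\Big)^2\Big/\ \E\sum_{|u|=\ell}M(o,u)^2
\]
over unit $f,g\in\cH$ and functions $M$ of the observed pieces is within a constant factor of $\chi_\ell$, uniformly in $\ell$. This remains true if $f,g$ are restricted to a fixed basis of $Q\cH$.
\item[(c)] Replacing the observation by a randomized function of it cannot increase $\chi_\ell/t^\ell$.
\end{enumerate}
\end{lem}

By (c), $\Lambda_R(t)/t$ is nondecreasing in $R$ and in $t$. Hence $\chi(t,\cP_0,0)$ is finite for $t<t_c$ and infinite for $t>t_c$.

\begin{lem}\label{visible}
Two labels give the same law to the unlabeled, unmarked tree if and only if they lie in the same class of $\cP_0$. For each $C\in\cP_0$, some bounded function of this tree has conditional mean $\one_C(\sigma_o)$. If $t<t_c$, then $\chi(t,\cP_0,\gamma)<\infty$ for all small $\gamma$.
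\end{lem}

The next two lemmas are the two halves of the dichotomy.

\begin{lem}[Finite susceptibility]\label{stable}
Fix $t$. For almost every $\gamma\in(0,1)$ the following holds. If $\chi(t,\cP,\gamma)<\infty$, then the posterior of $\sigma_o$ given $\omega$ and a $\delta$-fraction of revealed labels converges to $p$ in $L^2$ as $\delta\downarrow0$.
\end{lem}

\begin{lem}[Infinite susceptibility]\label{kernel}
If $\chi(s,\cP,\gamma)=\infty$, then for every $A$ there is a tame kernel with $\E\sum_uM^\circ(o,u)^2=1$ whose mean matrix splits as $T=T^\vis+T^\hid$, where
\begin{itemize}
\item $T^\vis(a,b)/(\pi_a\pi_b)$ depends only on the classes of $a$ and $b$;
\item $T^\hid$ and its transpose annihilate $\cV$;
\item $\|PT^\hid P\|\ge A$.
\end{itemize}
\end{lem}

\subsection{Main Results for RPI}
It suffices to analyze a Poisson version of the model. In it, given the labels, the number of directed edges from $u$ to $v$ is $\mathrm{Poisson}(t\Omega_{uv}/2)$, loops included. Given any labels, this multigraph is simple with probability bounded below. Conditioned on being simple, it has independent edges with probabilities $t\Omega_{uv}/(1+t\Omega_{uv})$ and uniform orientations. That law is within squared Hellinger distance $O(1/n)$ of ours. So a failure probability $\epsilon$ in the Poisson model gives at most $C\epsilon+o(1)$ in the original one.

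In the Poisson model, $G_0$ and the reserve graphs are independent given the labels. Each reserve graph has independent Poisson entries with mean $\eta\Omega$.

\begin{lem}[Concentration of RPI]\label{amplify}
For $\eta>0$ and $0<\alpha\le1/16$ there is $A=A(\pi,P,\eta,\alpha)$ with the following property. For all $D,\epsilon>0$ there is $c>0$ such that this holds for large $n$. Fix labels for which every community has at least $\pi_{\min}n/2$ nodes. Fix a matrix $M$ with absolute row and column sums at most $D$, and put $\hat T=Z'MZ/n$. If
\[
\|M\|_F^2\le2n,\qquad \|P\hat TP\|\ge A,\qquad \|P^\vis\hat T\|\le1,
\]
then the output of RPI satisfies $\|P^\hid Z'x\|\ge cn$ with probability at least $1-\epsilon$.
\end{lem}

The constant $A$ does not depend on $D$. This is what allows us to use the kernel of Lemma \ref{kernel}, whose radius we do not control.

\begin{thm}[Threshold of local reweighting]\label{threshold}
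Let $\pi$ and $P$ have positive entries.
\begin{enumerate}
\item[(i)] If $t<t_c$, then $q_h(t)=0$ for every hidden $h$.

Moreover, let $L$ be a bounded local matrix, let $S,S'\subset[-1,1]$ be disjoint compact sets, and let $r_n=o(n)$. Let $\Phi$ be the spectral projection of $L$ for $S$. Let $\mathcal E$ be the event that the spectrum of $L$ lies in $S\cup S'$ and $\mathrm{rank}\,\Phi\le r_n$. Then $\one_{\mathcal E}\|\Phi Zh\|^2/n\to0$ in probability for every hidden $h$.
\item[(ii)] If $t>t_c$, then $q_h(t)>0$ for some hidden $h$.

Moreover, for every $\epsilon>0$ there are $c>0$ and an algorithm, depending on $(\pi,P,t,\epsilon)$, with the following property for large $n$. With probability at least $1-\epsilon$, it uses $O(n^{1+\epsilon})$ arithmetic operations and no labels, and returns $x\in\{\pm1\}^n$ with $|x'Zh|\ge cn$ for some hidden unit vector $h$.
\end{enumerate}
\end{thm}

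\subsection{Main Results for MRPI}
The output of one round depends on $G_0$ in a complicated way. Reserve edges turn it into independent marks.

\begin{lem}[Simulation of marks]\label{marks}
For every $c>0$ there is $\gamma_0>0$ with the following property. Let $0<\gamma\le\gamma_0$ and $\zeta>0$. Suppose that at most $K$ given vectors $c$-separate sets that generate $\cP$. Using $K^2$ new reserve graphs and a correct guess from a set of bounded size, one can produce marks that are independent given the labels and all earlier data. The conditional law of each is within total variation $\zeta$ of that of a $(\cP,\gamma)$-mark.
\end{lem}

\begin{thm}[Accuracy of belief propagation without labels]\label{accuracy}
Let $\pi$ and $P$ have positive entries, and let $t,\epsilon>0$. The constants of MRPI can be chosen, depending on $(\pi,P,t,\epsilon)$, so that for large $n$ the following hold with probability at least $1-\epsilon$. The algorithm uses $O(n^{1+\epsilon})$ arithmetic operations and no labels, and:
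\begin{enumerate}
\item[(a)] It returns a list of labelings whose size does not depend on $n$. One of them satisfies
\[
\frac1n\#\{v:\hat\sigma_v=\sigma_v\}\ge\acc(t-)-\epsilon .
\]
\item[(b)] After validation on one more reserve graph, it returns a single array $(\hat p_v)$ with
\[
\frac1{n^2}\sum_{u,v}\big(\hat p_u'P\hat p_v-P_{\sigma_u\sigma_v}\big)^2\le\mse(t-)+\epsilon .
\]
\end{enumerate}
The left limits equal $\acc(t)$ and $\mse(t)$ for all but countably many $t$.
\end{thm}

A list is needed in (a) because revealed labels also break the symmetries of the model. By Hoeffding's inequality, a bounded number of randomly chosen labeled nodes suffices to pick a nearly best member of the list. Thus, at all but countably many densities, a constant number of labels achieves what BP achieves with $\delta n$ labels as $\delta\downarrow0$.

\subsection{The effect of depth}
\begin{thm}\label{depth}
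Let $\pi$ and $P$ have positive entries. The sequence $t_R$ is nonincreasing and converges to $t_c$. With equal expected degrees, $t_c=t_0$.

Suppose instead that $\cP_0$ has two classes, one of which is a single community, that $Q$ is nonsingular on $\cV$, and that $\mu>0$. Then
\[
\lambda_1/\mu^2=t_0>t_1>t_2>\cdots>t_c .
\]
\end{thm}

\section{A numerical example}\label{example}
We report no simulations, but the gain can be checked by hand. Let $\pi$ be uniform on three communities, and let
\[
Q=\begin{pmatrix}6&1&1\\1&6&1\\1&1&30\end{pmatrix}.
\]
Then $\cP_0=\{\{1,2\},\{3\}\}$, $\mu=5$ and $\lambda_1\ge30$, so $t_0\ge1.2$.

Give an interior node of a path the weight $w=0.9^k$, where $k$ is its number of neighbors off the path. The Cauchy--Schwarz inequality in \eqref{chi} gives
\[
\Lambda_1(t)\ge\frac{t\mu^2\,\E[w\mid\sigma_o=1]^2}{\text{Perron eigenvalue of }Q\,\mathrm{diag}\big(\E[w^2\mid\sigma_o=a]\big)} .
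\]
At $t=0.4$ the expected degrees are $3.2$, $3.2$ and $12.8$. The numerator is $10e^{-0.64}>5.2$. The diagonal entries are $e^{-0.608}$, $e^{-0.608}$ and $e^{-2.432}$, so all row sums of the matrix in the denominator are below $4$. Hence $t_1\le0.4$. Revealing all classes and using Lemma \ref{path}(c) gives $\Lambda_\infty(t)\le25t/7$. With Theorem \ref{depth},
\[
0.28\le t_c<\cdots<t_2<t_1\le0.4<1.2\le t_0 .
\]
So RPI separates the first two communities with a third of the edges that the KS criterion requires.

\section{Discussion}\label{discussion}
For optimally chosen weights, we have answered the question of whether a further round helps. It does not lower the first threshold when expected degrees are equal, and it can lower it at every depth when they are not. We do not claim that the particular matrices $L_{\tau_R}$ attain $t_R$.

Several problems remain. Theorem \ref{threshold}(i) covers local algorithms and isolated eigenvectors, and it is not a lower bound for all polynomial-time algorithms. We do not treat $t=t_c$, or the accuracy exactly at its jumps. Zero entries of $P$ and unknown parameters are also outside our results. Finally, it would be useful in practice to know whether the leading eigenvectors of a single symmetric local matrix can come arbitrarily close to $t_c$.

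\appendix
\section{Proofs for the population analysis}
Constants $c,C$ may change from line to line. They do not depend on $\ell$ unless they carry that subscript.

\subsection{Proof of Lemma \ref{path}}
Let $\mathbf P_a$ be the law of $\omega$ given $\sigma_o=a$, and let $\mathbf P=\sum_a\pi_a\mathbf P_a$. Then $\pi_a\,d\mathbf P_a/d\mathbf P=p(a)$. The subtrees below a node with label $a$ form a Poisson process of intensity $t\sum_bQ_{ab}\mathbf P_b$. Apply the Mecke formula $\ell$ times. A path with labels $a_0,\dots,a_\ell$ gets weight $t^\ell\prod_ip_i(a_i)\prod_iP_{a_{i-1}a_i}$ relative to independent pieces of law $\mathbf P$. Summing over the interior labels proves (a). In particular, the conditional law of $(\sigma_o,\sigma_u)$ is the matrix
\begin{equation}\label{joint}
D_0ND_\ell\big/(p_0'Np_\ell).
\end{equation}

We record three facts.
\begin{enumerate}
\item[(F1)] All entries of $N$ are within a factor $\kappa^2$ of each other, and hence of $z$.
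\item[(F2)] The classes of the labels form a branching process, so $\mathbf P_a$ depends only on the class of $a$. Thus $p_i/\pi\in\cV$, and $PD_i=Q\,\mathrm{diag}(p_i/\pi)$ preserves $\cV$ and $\cH$. It follows that $N^\vis\Pi$ and $N^\hid\Pi$ are the parts of $N\Pi$ on $\cV$ and on $\cH$. The rows and columns of $N^\hid$ lie in $Q\cH$.
\item[(F3)] With probability at least $c$, independently of $N$, all entries of $p_0$ and $p_\ell$ are at least $c$. For instance, this holds when the two end pieces are single nodes.
\end{enumerate}

By Cauchy--Schwarz, the best $M$ in (b) is the conditional mean of $f(\sigma_o)g(\sigma_u)$. By \eqref{joint} and (F2), the best ratio is
\[
t^\ell\,\E\big[(f'D_0N^\hid D_\ell g)^2/(p_0'Np_\ell)\big].
\]
By (F1), this is at most $C\chi_\ell$. On the event in (F3), the forms $D_0$ and $D_\ell$ are uniformly positive definite on $Q\cH$. Summing the numerator over $f,g$ in a basis of $Q\cH$ then gives at least $c\|N^\hid\|_F^2$. This proves (b).

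For (c), the new posterior is a conditional expectation of the old one. The pair $(N^\hid,z)$ is multilinear in the independent $p_i$, and $(X,z)\mapsto\|X\|_F^2/z$ is convex. Jensen's inequality finishes the proof. \qed

\subsection{Proof of Lemma \ref{visible}}
Work without marks, and let $\cP_*$ be the partition by the laws $\mathbf P_a$. By (F2), every equitable partition refines $\cP_*$. Two labels share a class of $\cP_*$ exactly when they have the same measure $\iota_a=\sum_bQ_{ab}\mathbf P_b$.

For each pair of distinct measures $\iota_a$, take a set on which they differ. A generic convex combination $x$ of the indicators of these sets has different integrals $\iota_a(x)$ on different classes. For a Poisson forest $(\omega_i)$ of intensity $r\iota_a$, with any $r>0$,
\[
\E\prod_i\big(1-jx(\omega_i)/K\big)=\big(e^{-r\iota_a(x)/K}\big)^j,\qquad0\le j<K .
\]
Lagrange interpolation gives bounded functions $\phi_C$ of the forest with mean $\one_C(a)$ and $\sum_C\phi_C=1$. For $r=t$, these are functions of the tree. Then $(Q\one_C)(a)=\iota_a(\phi_C)$ is constant on the classes of $\cP_*$. So $\cP_*$ is equitable, and $\cP_*=\cP_0$.

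Let $t<\bar t<t_c$. Keep each edge of a tree of density $\bar t$ with probability $t/\bar t$. The component of the root is a tree of density $t$. Given its labels, its nodes carry independent Poisson forests of cut subtrees. From each forest, draw the mark $C$ with probability $(1-\gamma)/|\cP_0|+\gamma\phi_C$. For small $\gamma$ these are probabilities, and they give exact $(\cP_0,\gamma)$-marks. Lemma \ref{path}(c) yields $\chi(t,\cP_0,\gamma)\le\chi(\bar t,\cP_0,0)<\infty$. \qed

\subsection{Proof of Lemma \ref{stable}}
Let $\Delta(N)$ be the largest absolute $2\times2$ minor of $N/z$. By \eqref{joint},
\begin{equation}\label{cov}
\mathrm{Cov}(e_{\sigma_o},e_{\sigma_u}\mid\omega)=D_0\,\mathcal C(N)\,D_\ell,\qquad
\mathcal C(N)=\frac N{p_0'Np_\ell}-\frac{Np_\ell\,p_0'N}{(p_0'Np_\ell)^2}.
\end{equation}
We have $c\Delta(N)\le\|\mathcal C(N)\|\le C\Delta(N)$. For the upper bound, each entry of $\mathcal C(N)$ is an average of minors of $N/(p_0'Np_\ell)$. For the lower bound, that matrix has bounded entries by (F1), and it differs from a rank-one matrix by $\mathcal C(N)$. The same bounds hold for $N^\vis$. Set
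\[
\chi^{\rm tot}_\ell=t^\ell\,\E[z\Delta(N)^2],\qquad\chi^\vis_\ell=t^\ell\,\E[z\Delta(N^\vis)^2].
\]
Since $\Delta(N)\le\Delta(N^\vis)+C\|N^\hid\|_F/z$, we have $\chi_\ell^{\rm tot}\le2\chi_\ell^\vis+C\chi_\ell$.

\medskip\noindent\emph{Step 1: $\sum_\ell\chi_\ell^\vis<\infty$ for almost every $\gamma$.}
Observe only the first $R$ generations and condition on their shape. Give each mark its own parameter $\gamma_u$. Let $F\in[0,1]$ be the expected squared norm of the posterior of the class of $\sigma_o$.

Condition on all observed marks except that of $u$. Let $a_C$ be the conditional probability that $\sigma_u\in C$. Let $b_{u,C}$ be the conditional covariance between the vector of class indicators of $\sigma_o$ and $\one_C(\sigma_u)$. Observing the mark of $u$ increases $F$ by
\[
\E\sum_C\gamma_u^2\|b_{u,C}\|^2/r_C,\qquad r_C=(1-\gamma_u)/|\cP|+\gamma_ua_C\le1 .
\]
The ratio $\gamma_u/r_C$ increases with $\gamma_u$, so $\partial F/\partial\gamma_u\ge\gamma_u\E\sum_C\|b_{u,C}\|^2$. Integrate along $\gamma_u\equiv\gamma$ and average over the shape. Then let $R\to\infty$, using martingale convergence and Fatou's lemma. We obtain
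\[
\int_0^1\gamma\,\E\sum_{u\ne o}\sum_C\|b_{u,C}\|^2\,d\gamma\le1,
\]
where the conditioning is now on all of $\omega$ except the mark of $u$.

Lemma \ref{path}(a) and \eqref{cov} remain true under this conditioning, with $p_\ell$ computed without that mark. By (F2), the entries of $b_{u,C}$ are $p_0(C')\,\mathcal C(N^\vis)_{C'C}\,p_\ell(C)$. By (F1) and (F3), the nodes at depth $\ell$ contribute at least $c\chi_\ell^\vis$, with $c=c(\gamma)>0$. This proves Step 1. For such $\gamma$, the hypothesis of the lemma gives $\chi_\ell^{\rm tot}\to0$.

\medskip\noindent\emph{Step 2: a recursion.}
Let $p^{[r]}$ be the posterior given $\omega$ and the labels revealed at depths less than $r$. Put $m_r=\E\|p^{[r]}-p\|^2$, so $m_0=0$. We claim that
\begin{equation}\label{rec}
m_{r+\ell}\le C\chi_\ell^{\rm tot}m_r+C_\ell(m_r^2+\delta).
\end{equation}
A label at depth less than $\ell$ is revealed with probability at most $C_\ell\delta$. So it is enough to treat the posterior $\bar p$ that ignores those labels.

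Let $u_1,\dots,u_k$ be the nodes at depth $\ell$. In this step, $\omega_i$ is the subtree at $u_i$, and $\xi_i$ is the revealed data in its first $r$ levels. Let $p_i$ and $p_i^{[r]}$ be the posteriors of its root computed within that subtree, with prior $\pi$. Given $\omega$, let $\mathbf Q$ be the law under which the $\xi_i$ are independent, each distributed as if $\omega_i$ were a whole tree. Then $\E_{\mathbf Q}p_i^{[r]}=p_i$. Also, $s_i=\E_{\mathbf Q}\|p_i^{[r]}-p_i\|^2\le2$ is a function of $\omega_i$ whose $\mathbf P$-mean is $m_r$.

If the parent of $u_i$ has label $a$, the density of $\xi_i$ relative to $\mathbf Q$ is
\[
\nu_i(a)=\frac{(Pp_i^{[r]})(a)}{(Pp_i)(a)}\in[\kappa^{-1},\kappa].
\]
It satisfies $\E_{\mathbf Q}\nu_i(a)=1$ and $\E_{\mathbf Q}\|\nu_i-1\|_\infty^2\le Cs_i$. Write $\langle\cdot\rangle$ for the average over labels given $\omega$, and evaluate $\nu_i$ at the label of the parent of $u_i$. The true density of $(\xi_i)$ is $U=\langle\prod_i\nu_i\rangle$, and $\bar p-p=\langle(e_{\sigma_o}-p)\prod_i\nu_i\rangle/U$. Therefore
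\begin{equation}\label{split}
\E\big[\|\bar p-p\|^2\mid\omega\big]\le2\kappa\,\E_{\mathbf Q}\Big\|\Big\langle(e_{\sigma_o}-p)\prod_i\nu_i\Big\rangle\Big\|^2+2\,\mathbf Q\Big(U<\frac1{2\kappa}\Big).
\end{equation}

The event $U<1/(2\kappa)$ forces $\|\nu_i-1\|_\infty>1/(2k)$ for at least two indices $i$. Its $\mathbf Q$-probability is thus at most $Ck^4\sum_{i<j}s_is_j$.

In the first term of \eqref{split}, expand $\prod_i\nu_i=\sum_I\prod_{i\in I}(\nu_i-1)$. Terms with different $I$ are orthogonal under $\mathbf Q$. The empty set contributes zero. The sets with $|I|\ge2$ contribute at most $C^k\sum_{i<j}s_is_j$. By the Markov property and \eqref{cov} for the path to $u_i$, the term $I=\{i\}$ equals $D_0\,\mathcal C(N)(p_i^{[r]}-p_i)$. It contributes at most $C\Delta(N)^2s_i$.

Now average over $\omega$. In Lemma \ref{path}(a), the last piece is independent of $N$. So the singletons give at most $C\chi_\ell^{\rm tot}m_r$. Given the labeled first $\ell$ generations, the $\omega_i$ are independent with laws bounded by $\mathbf P/\pi_{\min}$. The generation size $k$ has all exponential moments. So the other terms give at most $C_\ell m_r^2$. This proves \eqref{rec}.

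\medskip\noindent\emph{Step 3.}
Choose $\ell$ with $C\chi_\ell^{\rm tot}\le1/2$. If $16C_\ell^2\delta\le1$, induction gives $m_{j\ell}\le4C_\ell\delta$ for all $j$. Let $j\to\infty$ and then $\delta\downarrow0$. \qed

\subsection{Proof of Lemma \ref{kernel}}
By Lemma \ref{path}(b), some $f,g$ in a fixed basis of $Q\cH$ satisfy
\[
\E\sum_{u\ne o}\E[f(\sigma_o)g(\sigma_u)\mid\omega]^2=\infty .
\]
For $1\le|u|\le R$, let $M_R(o,u)$ be the conditional mean of $f(\sigma_o)g(\sigma_u)$ given the marked ball $B_R(o)$. Let it be zero for other $u$. Then
\[
F_R:=\E\sum_uM_R(o,u)^2=\E\sum_uM_R(o,u)f(\sigma_o)g(\sigma_u)
\]
is finite, and $F_R\to\infty$ by Fatou's lemma.

Set $M_R$ to zero unless $B_{2R}(o)$ is a tree of bounded size. With a large enough size bound, both expectations change as little as we wish. After normalization we get a tame kernel with $f'Tg\ge\sqrt{F_R}/2$.

Insert $N=N^\vis+N^\hid$ in \eqref{joint}. By (F2), this splits $T$ as stated, and $f'T^\vis g=0$. Since $f$ and $g$ lie in the range of $P$, we get $\|PT^\hid P\|\ge c\sqrt{F_R}$. \qed

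\section{Proofs for RPI}
\subsection{Proof of Lemma \ref{amplify}}
We may assume $D\ge1$. Put
\[
\tilde Z=Z/\sqrt n,\qquad \Gamma=P\tilde Z'\tilde ZP,\qquad X=\Gamma^{1/2}\hat T\Gamma^{1/2},\qquad\rho=\|X\|^{1/2},\qquad\beta=P_{\max}/\eta .
\]
Since $(\pi_{\min}/2)P^2\preceq\Gamma\preceq P^2$, we have $\rho^2\ge\pi_{\min}A/2$. Choose $A$ so large that
\[
\rho^2\ge1+\|P\|,\qquad r:=\sqrt{2e\beta}/\rho\le e^{-1/(8\alpha)} .
\]
Then $r\le1/2$ and $nr^{2m}\le1$. From here on, constants may depend on $D$.

The algorithm computes $x_{[m]}=m!\,Wg$, where
\[
W=\frac1{m!}\sum_{c\in S_m}M_0H_{c(1)}M_1\cdots H_{c(m)}M_m .
\]
The $H_c$ are independent with mean $\Omega$. Their entries are independent, with variance at most $\beta m/n$. We first prove
\begin{equation}\label{two}
\E\|W\|_F^2\le C\rho^{2m},\qquad\E\|\tilde Z'(W-\E W)\tilde Z\|_F^2=o(\rho^{2m}).
\end{equation}

\medskip\noindent\emph{Expansion.}
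Write $H_c=\Omega+\Xi_c$. Then $W=\sum_{I\subset[m]}W_I$, where $I$ is the set of positions that carry a $\Xi$, and $W_\emptyset=\E W$. If $|I|=j$, then $W_I$ is the average of
\[
S_0\Xi_{c_1}S_1\cdots\Xi_{c_j}S_j
\]
over the $(m)_j$ sequences of distinct colors. Each segment $S_i$ has the form $M_a\Omega M_{a+1}\cdots\Omega M_{a+k}$, and the values of $k$ add up to $m-j$. Call a segment \emph{short} if $k=0$, and \emph{long} otherwise. Let $q$ be the number of long segments.

Let $|S|$ be the entrywise absolute value and $\|\cdot\|_4$ the Schatten $4$-norm. A short segment has $\|S\|_F\le\sqrt{2n}$ and $\big\||S|\big\|_4\le Dn^{1/4}$. A long segment has rank at most $K$. Since $\Omega I\Omega=\tilde Z\Gamma\tilde Z'$, it is a product of at most $k/2$ factors $X$ or $X'$ and a bounded number of bounded factors. Hence a long segment has $\big\||S|\big\|_4\le\|S\|_F\le C\rho^k$.

\medskip\noindent\emph{Second moment of one term.}
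Two color sequences contribute to $\E\|W_I\|_F^2$ only if one is a permutation $\tau$ of the other. Equal colors must then sit on the same entry $(u_i,v_i)$. Let $v_0$ and $u_0$ be the row and column of $W_I$. Put $\tau(0)=0$, and read indices modulo $j+1$. Using $m^j/(m)_j\le e^j$, we get
\begin{equation}\label{wick}
\E\|W_I\|_F^2\le\Big(\frac{e\beta}n\Big)^j\sum_\tau\ \sum_{u_0,v_0,\dots,u_j,v_j}\ \prod_{i=0}^j|S_i|(v_i,u_{i+1})\,|S_i|(v_{\tau(i)},u_{\tau(i+1)}).
\end{equation}

Every variable occurs in exactly two factors. So the inner sum is a product of traces, one for each cycle of $\tau\vartheta^{-1}\tau^{-1}\vartheta$, where $\vartheta(i)=i+1$. A cycle of length $l$ gives the trace of a product of $2l$ matrices $|S_i|$ or $|S_i|'$. By H\"older's inequality, this trace is at most the product of their Frobenius norms if $l=1$. It is at most the product of their Schatten $4$-norms if $l\ge2$.

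The commutator $\tau\vartheta^{-1}\tau^{-1}\vartheta$ determines $\tau$, because $\tau(0)=0$. Thus at most $(m+1)^b$ choices of $\tau$ have a commutator that moves exactly $b$ points. For such $\tau$, exactly $2b$ factors lie in cycles with $l\ge2$, and at least $2(b-q)$ of them are short. Each of these gains a factor $Dn^{-1/4}$ over its Frobenius bound. Therefore
\begin{equation}\label{term}
\E\|W_I\|_F^2\le2n\,r^{2j}\rho^{2m}\Big(\frac Cn\Big)^q\Big[1+\sum_{b\ge2}(m+1)^b\big(D^2n^{-1/2}\big)^{(b-q)_+}\Big].
\end{equation}
For large $n$, the bracket is at most $2$ if $q\le1$, and at most $4(m+1)^q$ in general.

\medskip\noindent\emph{Summation.}
We add the square roots of \eqref{term} over $I$.
\begin{itemize}
\item If $q=0$, then $I=[m]$, and the term is at most $2\rho^m$ because $nr^{2m}\le1$.
\item If $q=1$, the complement of $I$ is an interval. There are at most $j+1$ such sets of size $j$, so they contribute at most $C\rho^m\sum_j(j+1)2^{-j}$.
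\item If $q\ge2$, each term is at most $Cmn^{-1/2}\rho^m$. There are at most $2^m\le16n^{3\alpha}$ sets, so they contribute $o(\rho^m)$.
\end{itemize}
This gives the first bound in \eqref{two}. For the second, replace $S_0$ by $\tilde Z'S_0$ and $S_j$ by $S_j\tilde Z$. Both now obey the bound for long segments, even when $k=0$. So every nonempty $I$ has $q\ge2$, and the third case applies.

\medskip\noindent\emph{The signal.}
Let $O=\tilde Z'(\E W)\tilde Z$. Then $O\Gamma^{1/2}=\hat T\Gamma^{1/2}(X'X)^{m/4}$. Consequently
\[
\|PO\Gamma^{1/2}\|\ge\|X(X'X)^{m/4}\|=\rho^{m+2},\qquad\|P^\vis O\Gamma^{1/2}\|\le\|P\|\rho^m .
\]
Hence $\|P^\hid O\|\ge\rho^m/\|P\|$. By \eqref{two}, with probability at least $1-\epsilon/2$ we have $\|P^\hid\tilde Z'W\|\ge c\rho^m$ and $\|W\|_F\le C_\epsilon\rho^m$. Given such a $W$, the Gaussian vector $g$ satisfies $\|P^\hid\tilde Z'Wg\|\ge c_\epsilon\rho^m$ and $\|Wg\|\le C'_\epsilon\rho^m$ with probability at least $1-\epsilon/2$. The ratio of these two norms is $\|P^\hid Z'x\|/n$. \qed

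\subsection{Proof of Theorem \ref{threshold}}
\noindent\emph{(i) The tree.}
By Lemma \ref{visible}, we can choose $\gamma$ with $\chi(t,\cP_0,\gamma)<\infty$ for which Lemma \ref{stable} applies. For hidden $h$ we have $h'p=0$ by (F2). So the conditional mean of $h(\sigma_o)$ given the tree, the marks and the revealed labels tends to zero in $L^2$. Forgetting the marks gives $q_h(t)=0$.

\medskip\noindent\emph{(i) Eigenvectors.}
Reveal labels with probability $\delta$, and put $y_v=\delta^{-1}h(\sigma_v)\one\{v\text{ revealed}\}$. On $\mathcal E$, the conditional mean of $\|\Phi(y-Zh)\|^2$ is at most $Cr_n/\delta=o(n)$.

Choose a polynomial $\psi$ with $|\psi-\one_S|\le\delta^2$ on $S\cup S'$, and let $x=\psi(L)y$. On $\mathcal E$, outside an event of probability $o(1)$, we have $\|x-\Phi Zh\|\le C\delta\sqrt n$ and $\|x\|\le C\sqrt n$. The truncation $x^B_v=x_v\one\{|x_v|\le B\}$ is a bounded local function of the graph and the revealed labels. By the law of large numbers and Cauchy--Schwarz on the tree,
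\[
\frac{\|\Phi Zh\|^2}n\le\frac{(x^B)'Zh}n+C\delta+\frac CB\le\frac{\|x^B\|}{\sqrt n}\big(\E(h'p_\delta)^2\big)^{1/2}+C\delta+\frac CB+o_P(1).
\]
Let $n\to\infty$, then $B\to\infty$, and then $\delta\downarrow0$.

\medskip\noindent\emph{(ii) The algorithm.}
Choose $s\in(t_c,t)$, $J=1$ and $\alpha=\min(\epsilon/4,1/16)$. Let $A$ be as in Lemma \ref{amplify}. Take $M^\circ$ from Lemma \ref{kernel} for $(s,\cP_0,0)$, with $\|PT^\hid P\|\ge2A$. Approximate the functions of Lemma \ref{visible} in $L^2$ by tame functions $\phi_C$, and form \eqref{center}.

The subtracted term has entries $O(1/n)$. So $\|M\|_F^2/n\to1$ in probability, and the absolute row and column sums of $M$ are bounded. Also, $\hat T$ converges in probability to a matrix as close to $T^\hid$ as we wish. Since $P^\vis T^\hid=0$, Lemma \ref{amplify} applies with probability $1-o(1)$. The rows of $P^\hid$ are hidden, so $|x'Zh|\ge cn$ for some hidden unit vector $h$.

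Clipping $x$ to $[-B,B]$ changes it by at most $n/B$ in $\ell^1$. Take $B$ large, and draw independent signs whose means are the clipped values divided by $B$. This gives the required vector. The cost is $O(2^mmn)=O(n^{1+\epsilon})$.

\medskip\noindent\emph{(ii) The tree.}
Keep each edge with probability $s/t$. Let $y$ be a square-integrable function of a tree of density $t$ and its revealed labels, and put $b(y)=\E[ye_{\sigma_o}]$. For a kernel $M$ on the component of the root, define
\[
y^+=\sum_uM(o,u)\sum_{\text{cut children }i\text{ of }u}y(\text{subtree at }i).
\]
We use the kernels $M^\circ,I,(M^\circ)',I$ in cyclic order. Their mean matrices are $T,\Pi,T',\Pi$, and each has $\E\sum_uM(o,u)^2=1$. For the transpose, this follows by reversing the path in Lemma \ref{path}(a). If the current mean matrix is $T_M$, the Poisson mean and variance formulas give
\[
b(y^+)=(t-s)T_MPb(y),\qquad\E(y^+)^2\le tP_{\max}\E y^2+C_M\|b(y)\|^2 .
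\]

Put $\Gamma=P\Pi P$ and $X=\Gamma^{1/2}T^\hid\Gamma^{1/2}$. Let $v$ be a top left singular vector of $X$. The vector $f=P(T^\hid)'\Gamma^{1/2}v$ is hidden, and $Qf=\Gamma^{1/2}X'v\ne0$. Start from $y_0=\delta^{-1}f(\sigma_o)\one\{o\text{ revealed}\}$. Then every $b(y_j)$ lies in $\Pi\cH$, and
\[
Pb(y_{4j})=(t-s)^{4j}\|X\|^{2j}Qf .
\]
Choose the kernel so that $(t-s)^2\|X\|>1+tP_{\max}$. Suppose $C_M\|b(y_j)\|^2\le\E y_j^2$ for all $j$. Then $\|b(y_j)\|^2\le\E y_j^2\le(1+tP_{\max})^j\E y_0^2$, which contradicts the last display. So some $y_j$ has $\|b(y_j)\|^2>\E y_j^2/C_M$. Hence the sum of $\E(h'p_\delta)^2$ over a basis of $\cH$ is bounded below, uniformly in $\delta$. \qed

\section{Proofs for MRPI and for the effect of depth}
\subsection{Proof of Lemma \ref{marks}}
Condition on the labels and all earlier data. Let $x$ $c$-separate $S$, and put $y=PZ'x/n$. From one reserve graph, form $U_v=\prod_{v\to u}(1-x_u)\in[0,1]$. These variables are independent over $v$. Their means are $w(\sigma_v)$, where $w(a)=e^{-\eta y_a}$.

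The sets $w(S)$ and $w(S^c)$ lie on opposite sides of a gap whose width is bounded below in terms of $c$. Take a smooth step function that equals $1$ on $w(S)$ and $0$ on $w(S^c)$, with its first $K$ derivatives bounded in terms of $c$. Interpolate it at the distinct values of $w$. By Newton's formula, the resulting polynomial $\sum_{j<K}a_jw^j$ has coefficients bounded in terms of $c$. With independent copies $U_v^{(1)},U_v^{(2)},\dots$, the variable
\[
V_v=\sum_{j<K}a_jU_v^{(1)}\cdots U_v^{(j)}
\]
is bounded and has mean $\one_S(\sigma_v)$.

Do this for each given vector, with separate reserve graphs. Products of the variables $V_v$ and $1-V_v$ give bounded variables $\phi_{v,C}$ with mean $\one_C(\sigma_v)$, for $C\in\cP$. Add $(1-\sum_C\phi_{v,C})/|\cP|$ to each, so that they sum to one. Draw the mark $C$ with probability $(1-\gamma)/|\cP|+\gamma\phi_{v,C}$. For $\gamma\le\gamma_0(c)$ these are probabilities, and the marks are exact.

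The guess consists of the sets and the coefficients $a_j$ rounded to a grid. A fine enough grid changes each law by at most $\zeta$. The bound $\gamma_0$ does not depend on the mesh. \qed

\subsection{Proof of Theorem \ref{accuracy}}
Choose $s<t$ so that $\acc(s)$ and $\mse(s)$ are within $\epsilon/4$ of their left limits at $t$. Put $\alpha=\min(\epsilon/4,1/16)$. We follow the branch on which every guess is correct.

\medskip\noindent\emph{One round.}
Suppose the stored vectors $c_j$-separate their sets, where $c_j>0$ does not depend on $n$. We choose the constants of the round in this order.
\begin{enumerate}
\item Choose $\gamma\le\gamma_0(c_j)$ for which Lemma \ref{stable} holds at density $s$ for every equitable partition. There are finitely many partitions, so almost every $\gamma$ works.
\item For each partition, choose the tame functions and kernels needed below.
\item Choose $\zeta$ small in terms of these functions.
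\end{enumerate}

By Lemma \ref{marks}, we can couple the marks with exact $(\cP,\gamma)$-marks that are independent of $G_0$ given the labels and $\cP$. The two differ at no more than $2\zeta n$ nodes, with probability $1-o(1)$. The law of large numbers holds for exact marks, by a union bound over the possible $\cP$. So every average of a tame function is within $O(\zeta)+o_P(1)$ of its mean on the marked tree.

In step 5, $PZ'x/n$ is within $O(\zeta)+o_P(1)$ of $\gamma Q\one_C$, which is not a class function.

In step 4, take $M^\circ$ from Lemma \ref{kernel}. In \eqref{center}, take $\phi_C=\gamma^{-1}\big(\one\{\text{mark}=C\}-(1-\gamma)/|\cP|\big)$. As in the proof of Theorem \ref{threshold}(ii), Lemma \ref{amplify} applies. So $\|P^\hid Z'x\|\ge cn$, with a failure probability as small as we wish. The vector $P^\hid Z'x/n$ is the component of $PZ'x/n$ in $\cH$.

In both cases $\|x\|^2\le n$, and two coordinates of $PZ'x/n$ in the same class differ by at least a constant $c>0$. With $B=4P_{\max}/c$, clipping changes each coordinate by at most $c/4$. So for one of the two vectors $\min(x_\pm,B)/B$, these coordinates differ by at least $c/(4B)$. That vector $c/(4BK)$-separates a set that splits the class. Put $c_{j+1}=\min\{c_j,c/(4BK)\}$, taking the worst case over partitions. The partition becomes strictly finer.

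\medskip\noindent\emph{Stopping.}
The partition into single communities is equitable and has $\chi=0$. So step 3 is reached within $K$ rounds. At that point, Lemma \ref{stable} says that the posterior given marks and revealed labels tends to $p$. Marks can only help, so
\[
\E\max_ap(a)\ge\acc(s),\qquad\E(P_{\sigma_o\tilde\sigma_o}-p'P\tilde p)^2\le\mse(s).
\]
By martingale convergence, a tame posterior $\hat p$ of large radius attains both values within $\epsilon/4$. For small $\zeta$, the law of large numbers transfers them to the network with a further error of at most $\epsilon/4$. Taking $\hat\sigma_v=\arg\max_a\hat p_v(a)$ proves (a). There are boundedly many branches, and each costs $O(n^{1+\epsilon})$.

\medskip\noindent\emph{Validation.}
For a candidate array, put $\hat P_{uv}=\hat p_u'P\hat p_v$. Up to a term common to all candidates, its loss in (b) is
\[
n^{-2}\sum_{u,v}\hat P_{uv}^2-2n^{-1}\sum_{u,v}\hat P_{uv}\Omega_{uv}.
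\]
The first sum is computable in time $O(n)$, because $\hat P$ has rank at most $K$. On the last reserve graph, $(\eta n)^{-1}\sum_{u\to v}\hat P_{uv}$ estimates $n^{-1}\sum_{u,v}\hat P_{uv}\Omega_{uv}$ without bias and with variance $O(1/n)$. So the candidate with the smallest estimated loss is within $o_P(1)$ of the best one. This proves (b).

The last assertion holds because monotone functions have countably many jumps. \qed

\subsection{Proof of Theorem \ref{depth}}
\noindent\emph{Continuity.}
For any law of $p$ on the probability vectors in $\Pi\cV$, let $\lambda=\limsup_\ell(\chi_\ell/t^\ell)^{1/\ell}$. We show that $\lambda$ is continuous under weak convergence of this law. By (F1) and (F2), $\chi_{\ell+1}\le Ct\chi_\ell$. So $\lambda\le C$, and the upper limit may be taken along any arithmetic progression.

Fix $\ell$. Let $B=PD_1\cdots PD_\ell$ and $z(B)=\pi'B\one\ge P_{\min}^\ell$. On operators on $\cH\subset L^2(\pi)$, define the positive map
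\[
\mathcal K(X)=\E\big[BXB^*/z(B)\big].
\]
We have $N_{j\ell+1}\Pi=B_1\cdots B_jQ$ for independent copies $B_i$ of $B$. The entries of $B\one$ are within a factor $\kappa$ of $z(B)$. So $\pi'N_{j\ell+1}\pi$ is within a factor $C\kappa^j$ of $\prod_iz(B_i)$. Hence $\chi_{j\ell+1}/t^{j\ell+1}$ is within a factor $C\kappa^j$ of $\mathrm{tr}\,\mathcal K^j(Q^2)$.

On $\cH$ we have $Q^2\preceq CI$. We also have $\mathcal K(I)\preceq C_\ell Q^2$, because $B$ begins with a factor $Q$. So $(\mathrm{tr}\,\mathcal K^j(Q^2))^{1/j}$ tends to the spectral radius $\mathrm{spr}(\mathcal K)$, and
\[
\kappa^{-1}\,\mathrm{spr}(\mathcal K)\le\lambda^\ell\le\kappa\,\mathrm{spr}(\mathcal K).
\]
Thus $\lambda$ is the uniform limit, as $\ell\to\infty$, of the continuous functions $\mathrm{spr}(\mathcal K)^{1/\ell}$.

Since $p^{(R)}\to p$ almost surely, $\Lambda_R(t)\uparrow\Lambda_\infty(t)$. Hence $t_R\downarrow t_c$. For finite $R$, the law of $p^{(R)}$ is continuous in $t$, and so is $\Lambda_R$. With equal expected degrees, $p^{(R)}=\pi$ for all $R$, which gives $t_c=t_0$.

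\medskip\noindent\emph{Strictness.}
Let the classes be $C_1$ and the single community $C_2$, and put $x^{(R)}=p^{(R)}(C_1)$. The two classes have different expected degrees, since otherwise $\cP_0$ would have one class. So $x^{(1)}\ne x^{(0)}$ with positive probability.

Suppose the root has exactly one child. By \eqref{bp}, $x^{(R+1)}$ is then a fixed function of the child's $x^{(R)}$. This function is injective because $Q$ is nonsingular on $\cV$. By induction, $x^{(R+1)}\ne x^{(R)}$ with positive probability for every $R$.

Hidden vectors vanish on $C_2$. So $PD_i$ acts on $\cH$ as $x_iQ/\pi(C_1)$, where $x_i=p_i(C_1)$. Fix all the $x_j$ with $j\ne i$. Then $\|N^\hid\|_F^2/z$ is a multiple of
\[
\frac{x_i^2}{ax_i+1-x_i}\qquad\text{for some }a\in[\kappa^{-2},\kappa^2].
\]
This function is strictly convex on $[0,1]$, and $x^{(R)}$ is a martingale in $R$. By compactness in $a$, replacing $x_i^{(R)}$ by $x_i^{(R+1)}$ multiplies its mean by at least $1+c$, where $c=c(R,t)>0$. Making this replacement one site at a time gives
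\[
\Lambda_{R+1}(t)\ge(1+c)\Lambda_R(t).
\]
By continuity, $\Lambda_R(t_R)=1$. So $\Lambda_{R+1}(t_R)>1$, and continuity again gives $t_{R+1}<t_R$. \qed

\end{document}
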